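# Instability and the Null Coverage of Bootstrap Intervals for Identified Subgroups

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Xu et al. (2015) assess an identified subgroup by refitting the treatment rule on bootstrap samples of size $m$, evaluating each refitted subgroup on the original $n$ patients, and reporting percentiles. We determine the limiting coverage of this interval in a 1:1 randomized trial with a bounded, nondegenerate outcome and a homogeneous treatment effect. For any learner with nonvanishing subgroups and VC dimension $o(n/m)$, coverage is governed by the occupation law of a Gaussian process. A stable learner has limiting coverage zero. If the subgroup contrast has correlation at least $2^{-1/2}$ with the overall contrast, the interval is valid at all high confidence levels exactly when two refits are as weakly correlated as two random halves of the population. We then study the LASSO-penalized outcome weighted rule with no treatment effect and independent normal noise covariates of diverging effective dimension $K$. Under growth conditions, the interval is the Wald interval for the overall effect plus an explicit shift. Its coverage is asymptotically nominal if and only if $mK/n\to0$, and tends to zero if $mK/n\to\infty$.

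**KEY WORDS:** Bootstrap; Occupation time; Outcome weighted learning; Subgroup; Typical values.

## 1. Introduction

When a trial is searched for patients who respond especially well, the subgroup found is often reported with a confidence interval for its treatment effect. That interval is the reader's main protection against a chance finding. Its behavior therefore matters most when there is nothing to find.

Xu et al. (2015) introduced regularized outcome weighted subgroup identification (ROWSi) together with an unusual interval. The rule is refitted on resamples of size $m=n^{0.8}$ or $m=n$. Each refitted subgroup is evaluated on the original trial, and the percentiles are reported without centering or rescaling. The authors motivate this procedure by the stability of the fitted coefficients, and in both of their applications the intervals exclude zero. Yet the outcomes being averaged are never resampled. Only subgroup membership varies. Why should such an interval cover anything?

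Theory for the $m$-out-of-$n$ bootstrap (Shao, 1994; Bickel, Götze, and van Zwet, 1997; Chakraborty, Laber, and Zhao, 2013) concerns centered, rescaled statistics and does not answer this question. Other work builds different intervals for learned rules (Laber and Murphy, 2011; Wu and Wang, 2021) or selected subgroups (Guo and He, 2021; Leon and Anderson, 2026). Bayle et al. (2020) justified cross-validation intervals under stability conditions. Nadeau and Bengio (2003) showed that correlation between data splits makes their spread a misleading measure of variance, and Guo and Shah (2025) calibrated such dependence by subsampling. The closest idea is due to Hartigan (1969), who proved that means over random subsets of symmetrically distributed observations give exact confidence intervals. His subsets are chosen independently of the data.

In this article, we show that learned subgroups can play the role of Hartigan's subsets, and we find when they do. Under a homogeneous effect, we obtain the limiting coverage for any learner of limited complexity whose subgroups do not vanish. The learner need not converge or be stable. Indeed, stability drives coverage to zero, whereas refits that behave like independent random halves give exactly the nominal level. For ROWSi with no treatment effect and many independent normal covariates, we also locate the sharp point at which overfitting destroys this validity.

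In Section 2, we treat general learners. In Section 3, we study ROWSi in fixed and growing dimension. Section 4 evaluates the limiting formulas, Section 5 discusses their scope, and Section 6 contains the proofs.

## 2. Subgroup Identification by a General Learner

Let $O_i=(Y_i,T_i,X_i)$, $i=1,\ldots,n$, be independent observations from a law $P$ that may change with $n$. The covariate $X$ takes values in $\mathcal X$. The treatment $T=\pm1$ is assigned with equal probabilities, independently of $X$. Throughout, $0\le Y\le1$ and $\operatorname{var}(Y\mid T,X)\ge c_0>0$.

For a subgroup $A\subset\mathcal X$, write $P(A)=P(X\in A)$ and $\mu_t(A)=E(Y\mid T=t,X\in A)$. Its comparative treatment effect is $d(A)=\mu_1(A)-\mu_{-1}(A)$. A *learner* maps a sample to a subgroup. The interval is computed as follows.

*Step 1:* Draw $m\le n$ patients with replacement and apply the learner to obtain $A_b$. Let $\tilde d_b$ be the difference of arm means among the original patients with $X_i\in A_b$, or zero if an arm is empty.

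*Step 2:* Repeat for $b=1,2,\ldots$, and report the $\alpha/2$ and $1-\alpha/2$ quantiles $\hat l$ and $\hat u$ of the $\tilde d_b$.

We ignore Monte Carlo error, so these are quantiles of the conditional law of $\tilde d_1$ given the data. This is the algorithm as printed in Xu et al. (2015), whose contrast uses the unresampled observations. We also consider an *out-of-bag* version, which computes $\tilde d_b$ on the patients absent from resample $b$. Section 3 treats the *in-bag* version, which computes it on the resample itself.

We use three conditions.

**(C1)** $E(Y\mid T=1,X)-E(Y\mid T=-1,X)$ equals a constant $\tau$.

**(C2)** $P(A_1)$ is bounded away from zero in probability.

**(C3)** $m\min(m,v)=o(n)$, where $v\in[1,\infty]$ bounds the VC dimension of the learner's possible outputs. For the out-of-bag version, only $m=o(n)$ is required.

Under (C1), every subgroup has effect $\tau$, including the one fitted to the full data. The coverage is therefore $C_n(\alpha)=\Pr(\hat l\le\tau\le\hat u)$.

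The contrast in a fixed subgroup has influence function
$$\psi_A=2T\{Y-\mu_T(A)\}1(X\in A)/P(A).$$
Put $\rho(A,A')=\operatorname{corr}(\psi_A,\psi_{A'})$. When $X$ is independent of $(T,Y)$, this correlation simply measures overlap:
$$\rho(A,A')=\frac{P(A\cap A')}{\{P(A)P(A')\}^{1/2}}.\tag{1}$$
Let $\nu_n$ be the conditional law of $A_1$ given the data. Let $G$ be an independent centered Gaussian process with covariance $\rho$, and define its occupation fraction
$$W_n=\nu_n\{A:G(A)\le0\}.$$

**THEOREM 1.** *Assume (C1)–(C3). Along any subsequence on which $W_n$ converges in distribution to $W$,*
$$\Pr\left(\tfrac\alpha2<W<1-\tfrac\alpha2\right)\le\liminf C_n(\alpha)\le\limsup C_n(\alpha)\le\Pr\left(\tfrac\alpha2\le W\le1-\tfrac\alpha2\right).$$

Such subsequences always exist, because $0\le W_n\le1$. Write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$.

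**COROLLARY 1.** *Assume (C1)–(C3). If $\rho(A_1,A_2)\to\rho_0\in(0,1]$ in probability, then*
$$C_n(\alpha)\to2\Phi\left(z\sqrt{(1-\rho_0)/\rho_0}\right)-1.\tag{2}$$

A stable learner, meaning one with $P(A_1\triangle A_2)\to0$ in probability, has $\rho_0=1$ and limiting coverage zero. Two independent random halves have $\rho_0=1/2$, which gives nominal coverage. The next theorem is a converse. It does not assume that the correlation concentrates.

**THEOREM 2.** *Assume (C1)–(C3) and*
$$\rho(A_1,\mathcal X)\ge2^{-1/2}-o_P(1).\tag{3}$$
*The following are equivalent:*

*(a) $C_n(\alpha)\to1-\alpha$ for every $\alpha\in(0,1)$.*

*(b) For some $\alpha_0\in(0,1)$, $\liminf C_n(\alpha)\ge1-\alpha$ for every $\alpha<\alpha_0$.*

*(c) $\rho(A_1,A_2)\to1/2$ in probability.*

*When they hold, $\rho(A_1,\mathcal X)\to2^{-1/2}$ in probability.*

Under (1), condition (3) says that the subgroup contains at least half of the population. Even conservative validity then forces each refit to contain one half, and two refits to share one quarter, just as if membership were decided by coin tosses.

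**EXAMPLE 1.** Condition (3) cannot be dropped. Let $X$ be a continuous biomarker, independent of $(T,Y)$, and let $m=o(n)$. Suppose the learner returns $\{x:T_*(x-X_*)\ge0\}$, where $(T_*,X_*)$ belongs to the first resampled patient. Two refits are disjoint with probability tending to $1/4$, so (c) fails. Nevertheless $C_n(\alpha)\to1-\alpha$ for every $\alpha$. The reason, shown in Appendix B, is that the fraction of time a Brownian path spends between its initial and final values is uniform.

## 3. Inference on Treatment Effects after ROWSi

Let $N_i$ be the number of times patient $i$ occurs in a resample. With the logistic loss and a deterministic LASSO penalty $\lambda=\lambda_n\ge0$, the ROWSi refit is
$$\hat\beta\in\arg\min_\beta\left\{\frac2m\sum_{i=1}^nN_iY_i\log\left(1+e^{-T_iX_i'\beta}\right)+\lambda\|\beta\|_1\right\}.\tag{4}$$
The subgroup is $\{x:x'\hat\beta\ge0\}$. We set $\hat\beta=0$ if no minimizer exists. In fixed dimension, the form of the rule matters even when the number of coefficients is the same.

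**THEOREM 3.** *Let $Y$, $T$ and $X$ be mutually independent with a fixed law. Suppose $m\to\infty$, $m=o(n)$ and $\lambda=o(m^{-1/2})$.*

*(a) If $X$ is centered, nonsingular bivariate normal, with no intercept, then for every $\alpha$,*
$$\limsup C_n(\alpha)\le\tanh(\pi/2)=0.917\ldots.$$

*(b) If $X=(1,Z)'$ with $Z$ a nondegenerate scalar normal variable, then for every $\alpha$,*
$$\liminf C_n(\alpha)\ge1-\sqrt{2\pi/e}\,\alpha\ge1-1.53\alpha.$$

We now let the dimension grow, possibly far beyond $n$.

**(C4)** $X=(X_0',Z')'$, where $T$, $Z\sim N(0,I_p)$ and $(X_0,Y)$ are mutually independent. The law of $(X_0,Y)$ is fixed, $X_0$ is bounded, and $E(YX_0X_0')$ is positive definite.

Thus treatment has no effect, $X_0$ may hold an intercept and prognostic variables, and $Z$ is noise. Put $\mu=EY$ and $\sigma^2=\operatorname{var}Y$. With $\varepsilon$ standard normal, define
$$\theta=\lambda\left\{\frac{mn}{(n+m)EY^2}\right\}^{1/2},\qquad s=2p\Phi(-\theta),\qquad K=\frac{s^2}{p\,E(|\varepsilon|-\theta)_+^2}.$$
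Here $\theta$ is the penalty in standard-error units, and $s$ is approximately the number of noise scores that exceed it. We call $K$ the effective dimension. It equals $p$ when $\lambda=0$, and $K\sim s\log(p/s)$ when $\theta\to\infty$. Finally, let
$$\Delta_n=\left(\frac2\pi\,\frac{\sigma^2}{EY^2}\,\frac{mK}{n+m}\right)^{1/2},\qquad S_n=\frac1{\sigma\sqrt n}\sum_{i=1}^nT_i(Y_i-\mu).$$

Xu et al. (2015) report two intervals. Write $[\hat l_+,\hat u_+]=[\hat l,\hat u]$. Let $[\hat l_-,\hat u_-]$ be the corresponding interval for the benefit of $T=-1$ in the complementary subgroup.

**THEOREM 4.** *Assume (C4), $m\le n$, $s\to\infty$ and $s\log p\log n+\log^2p=o(m)$.*

*(a) For the algorithm in Steps 1 and 2,*
$$\frac{\sqrt n}{2\sigma}\hat l_\pm=\pm S_n+\Delta_n-z+o_P(1+\Delta_n),\qquad
\frac{\sqrt n}{2\sigma}\hat u_\pm=\pm S_n+\Delta_n+z+o_P(1+\Delta_n).$$
*Consequently,*
$$C_n(\alpha)=\Phi(z-\Delta_n)-\Phi(-z-\Delta_n)+o(1).$$
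*At any fixed level, coverage is asymptotically nominal if and only if $mK/n\to0$. If $mK/n\to\infty$, both intervals lie above zero with probability tending to one.*

*(b) In the out-of-bag version with $m=o(n)$, $C_n(\alpha)\to1-\alpha$.*

*(c) In the in-bag version, both intervals lie above zero with probability tending to one.*

To first order, the overall difference of arm means is $2\sigma S_n/\sqrt n$, with standard error $2\sigma/\sqrt n$. When the interval in (a) is valid, it therefore coincides with the Wald interval for the whole trial. The shift $\Delta_n$ is an optimism bias in the sense of Efron (1983). For $m=n^{0.8}$, the transition occurs at $K\asymp n^{0.2}$. For $m=n$, coverage tends to zero throughout the range of the theorem.

## 4. Numerical Results

The numbers in this section evaluate the limiting formulas and are not simulation results. By (2), a nominal 95% interval has limiting coverage 0.95, 0.89, 0.80, 0.67 and 0.49 when $\rho_0$ is 0.5, 0.6, 0.7, 0.8 and 0.9.

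Table 1 gives the approximation $\Phi(\Delta_n-1.96)$ to the probability of falsely claiming benefit, that is, of $\hat l_+>0$. Its nominal value is 0.025. With $m=n^{0.8}$, quadrupling the trial size helps little.

**Table 1.** *Approximate false-claim probability from Theorem 4(a), for a binary outcome with mean 1/2.*

| Resample size | $K=5$ | $K=20$ | $K=50$ | $K=100$ |
|---|---|---|---|---|
| $m=n^{0.8}$, $n=500$ | 0.09 | 0.22 | 0.47 | 0.76 |
| $m=n^{0.8}$, $n=2000$ | 0.08 | 0.19 | 0.39 | 0.67 |
| $m=n$ | 0.14 | 0.43 | 0.81 | 0.98 |

## 5. Conclusion and Discussion

Percentiles over refitted subgroups measure how much the learner changes its selection. They cannot see the sampling error that all refits share. When two refits have correlation $1/2$, the shared and unshared variances are equal, and the interval has nominal null coverage. Under Theorem 4, a growing number of noise covariates supplies the required instability, but also causes overfitting. For $m=o(n)$, out-of-bag evaluation removes the overfitting, although the dependence on overlap in Theorem 1 remains.

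Our results concern homogeneous effects and give no guarantee under heterogeneity. Theorem 2 concerns a range of levels and does not exclude correct coverage at an isolated level. Theorem 4 does not cover categorical noise covariates, data-driven tuning or the fused penalty. It therefore does not show that the findings of Xu et al. (2015) are false. It does show that two positive intervals can arise from a treatment that does nothing.

## 6. Supplementary Materials

Suprema are assumed measurable, and $C$ denotes a constant that may change. We use two standard maximal inequalities. Let $\mathcal F$ consist of functions bounded by 2. Suppose its $L^2(Q)$ covering numbers at radius $\epsilon\le1$ are at most $(C/\epsilon)^{Cv}$ for every probability measure $Q$. Then
$$E\sup_{f\in\mathcal F}\Big|\sum_{i\le j}\{f(O_i)-Ef(O_i)\}\Big|\le C\sqrt{jv}.\tag{5}$$
If also $Ef^2\le\delta\le1/2$ for all $f\in\mathcal F$, the left side is at most
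$$C\{jv\delta\log(1/\delta)\}^{1/2}+Cv\log(1/\delta).\tag{6}$$
See van der Vaart and Wellner (1996, Theorem 2.14.1) and Chernozhukov, Chetverikov, and Kato (2014, Corollary 5.1). The covering condition holds for a fixed bounded function multiplied by the indicators of a class of VC dimension $v$. The symmetrization proof of (5) also applies to independent observations with different laws.

### Appendix A. General Learners

*Proof of Theorem 1.* We compute the moments of an occupation fraction by sampling its index, as in Aurzada, Döring, and Pitters (2024). Fix $q$, and let $I$ be the set of patients in the first $q$ resamples. Given these resamples, $A_1,\ldots,A_q$ are fixed and the $O_i$, $i\notin I$, are independent with law $P$.

Put $f_{A,t}=\{Y-\mu_t(A)\}1(T=t,X\in A)$, which has mean zero. For $A=A_b$ with both arms nonempty,
$$\tilde d_b-\tau=\sum_{t=\pm1}t\,\frac{\sum_if_{A,t}(O_i)}{\sum_i1(T_i=t,X_i\in A)}.$$
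Each denominator is $nP(A)/2+O_P(m+\sqrt n)$.

The patients in $I$ contribute at most $qm$ to a numerator. They also contribute $O_P(\sqrt{mv})$ by (5), because $f_{A,t}$ is a bounded linear combination of the centered versions of $Y1(T=t,X\in A)$ and $1(T=t,X\in A)$. In the out-of-bag version, the patients of $I$ that are used are independent of $A_b$ and contribute $O_P(\sqrt m)$. In either case, (C2) and (C3) give
$$\sqrt n(\tilde d_b-\tau)=n^{-1/2}\sum_{i\notin I}\psi_{A_b}(O_i)+o_P(1),\qquad b\le q.\tag{7}$$

Let $\Psi_q(\Sigma)$ be the negative orthant probability of a centered normal vector with correlation matrix $\Sigma$. The orthant boundary has probability zero, even when $\Sigma$ is singular, so $\Psi_q$ is continuous. After standardization to unit variance, $\psi_A$ is bounded by $\{c_0P(A)\}^{-1/2}$. By (C2) and compactness of the set of correlation matrices, the conditional central limit theorem applies to (7). Writing $F_n=\Pr(\tilde d_1\le\tau\mid\text{data})$, we obtain
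$$EF_n^q=\Pr(\tilde d_b\le\tau\text{ for all }b\le q)=E\Psi_q\big[\{\rho(A_a,A_b)\}_{a,b\le q}\big]+o(1)=EW_n^q+o(1).\tag{8}$$
Moments determine laws on $[0,1]$, so $F_n$ converges in distribution to $W$.

Let $F_n^-$ be defined with a strict inequality. By (7), $E(F_n-F_n^-)\to0$. The coverage event contains $\{F_n^->\alpha/2,\ F_n<1-\alpha/2\}$ and is contained in $\{F_n\ge\alpha/2,\ F_n^-\le1-\alpha/2\}$. The portmanteau theorem completes the proof. ∎

*Proof of Corollary 1.* The moments in (8) converge to equicorrelated orthant probabilities. For $\rho_0<1$, these are the moments of $\Phi\{\varepsilon\sqrt{\rho_0/(1-\rho_0)}\}$. For $\rho_0=1$, they are those of a Bernoulli$(1/2)$ variable. Apply Theorem 1. ∎

*Proof of Theorem 2.* Corollary 1 gives (c)⇒(a), and (a)⇒(b) is immediate. Assume (b), and put $a_0=\alpha_0/2$.

Let $S=G(\mathcal X)$ and $U=\Phi(-S)$, so that $U$ is uniform. From any subsequence, extract one on which $(W_n,S)$ converges in law to $(W,S)$ and
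$$\big(\rho(A_1,\mathcal X),\rho(A_2,\mathcal X),\rho(A_1,A_2)\big)$$
converges in law to $(r_1,r_2,r_{12})$. By (3), $r_1,r_2\ge2^{-1/2}$.

Replacing $G$ by $-G$ shows that $W$ and $1-W$ have the same law. Theorem 1 and (b) then give $\Pr(W<a)\le a$ for $a<a_0$. Integration yields $E(a-W)_+\le a^2/2$.

For such $a$, the event $U<a$ implies $S>0$. Hence
$$h_a(r)=E\left[\Phi\left(-rS/\sqrt{1-r^2}\right)1(U<a)\right]$$
is continuous and strictly decreasing on $[-1,1]$, with $h_a(2^{-1/2})=a^2/2$. Conditioning on $S$ and passing to the limit gives $E\{W1(U<a)\}=Eh_a(r_1)$. Therefore
$$\frac{a^2}2\ge E(a-W)_+\ge E\{(a-W)1(U<a)\}=a^2-Eh_a(r_1)\ge\frac{a^2}2.$$
Equality holds throughout. The last inequality forces $r_1=2^{-1/2}$ almost surely, and likewise $r_2=2^{-1/2}$. The middle one forces $W\le a$ on $\{U<a\}$ and $W\ge a$ elsewhere. Taking all rational $a<a_0$ shows that
$$W=U\quad\text{almost surely on }\{U<a_0\}.\tag{9}$$

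Put $\kappa=2r_{12}-1$. It is the limit in law of $2\{\rho(A_1,A_2)-\rho(A_1,\mathcal X)\rho(A_2,\mathcal X)\}$. This is a bounded positive semidefinite kernel evaluated at two conditionally independent, identically distributed arguments. Its powers are also positive semidefinite, so $E\kappa^j\ge0$ for every $j$.

In the limit, $G(A_b)=(S+\varepsilon_b)/\sqrt2$ for $b=1,2$. Given $\kappa$, the $\varepsilon_b$ are standard normal with correlation $\kappa$, and $S$ is independent of all three. Let $\varphi$ be the normal density and $H_j$ the probabilists' Hermite polynomials. Mehler's formula gives
$$E\{(W^2-U^2)1(U<a_0)\}=\sum_{j\ge1}\frac{E\kappa^j}{j!}\,E\{\varphi(S)^2H_{j-1}(S)^21(U<a_0)\}.$$
The left side is zero by (9). Every term on the right is nonnegative, and the coefficient of $E\kappa^2$ is positive. Thus $\kappa=0$ almost surely. The original subsequence was arbitrary, so (c) and the final assertion follow. ∎

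### Appendix B. Fixed Dimension

In Theorem 3 and Example 1, formula (1) holds. We may therefore take $G(A)=\Gamma(A)/\sqrt{P(A)}$, where $\Gamma$ is Gaussian white noise with covariance $P(A\cap A')$. Put $S=\Gamma(\mathcal X)$. Both proofs use the continuous centered Gaussian process $V$ on $[0,1]$ with covariance $1-2|x-y|$.

*Proof for Example 1.* Transform $X$ to be uniform, so that $B(x)=\Gamma([0,x])$ is Brownian motion. Any fixed number of refits use distinct first patients with probability tending to one. Their cut points are thus asymptotically independent and uniform, with independent random orientations.

The two sides of a cut at $x$ have white noise values $\{S\pm V(x)\}/2$, where $V(x)=2B(x)-B(1)$. These have opposite signs when $|V(x)|>|S|=|V(0)|$, and otherwise share the sign of $S$. Hence the limit $W$ satisfies
$$2\min(W,1-W)=\Lambda:=\int_0^11\{|V(x)|>|V(0)|\}\,dx.\tag{10}$$

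We use the cyclic shift argument familiar from Lévy's (1939) uniform law for the Brownian bridge. Extending $V$ by $V(x+1)=-V(x)$ gives a stationary process, as its covariance shows. Thus $|V|$ is stationary with period one. Its occupation measure has no atoms, since $\Pr\{|V(x)|=|V(y)|\}=0$ for $x-y\notin\mathbb Z$. The rank of $|V|$ at an independent uniform time is therefore uniform. By stationarity, so is its rank at time zero. Hence $\Lambda$ is uniform, and Theorem 1 gives the claim. ∎

*Proof of Theorem 3.* Given the data, the resamples are independent. The score $m^{-1/2}\sum N_iY_iT_iX_i$ has conditional mean $O_P(\sqrt{m/n})$ and conditional covariance tending to $E(Y^2)E(XX')$. Within $O(m^{-1/2})$ of zero, the Hessian of the loss in (4) tends to $E(Y)E(XX')/2$, and the penalty is negligible.

By the central limit theorem and the convexity lemma (Pollard, 1991), finitely many refits $\sqrt m\hat\beta$ converge jointly to independent centered normal vectors with covariance proportional to $\{E(XX')\}^{-1}$. Let $\nu$ be the law of the half-space that such a vector defines. Conditions (C1)–(C3) hold, and (8) shows that $W_n$ converges in law to $W=\nu\{A:\Gamma(A)\le0\}$.

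(a) After a linear transformation, $X$ is standard normal and $\nu$ is uniform over half-planes through the origin. Let $A(x)$ have its normal at angle $\pi x$. Then $V(x)=\Gamma\{A(x)\}-\Gamma\{A(x)^c\}$ has covariance $1-2|x-y|$ and is now independent of $S$. If $\sup|V|<|S|$, then $W\in\{0,1\}$.

Given $V(0)=y$, the process $V$ is a Brownian bridge of variance rate 4 from $y$ to $-y$. The free transition density between these endpoints is $\varphi(y)/2$. The density killed outside $(-c,c)$ is
$$\sum_{j\ge1}e^{-j^2\pi^2/(2c^2)}e_j(y)e_j(-y),$$
where the orthonormal Dirichlet eigenfunctions satisfy $e_j(-y)=(-1)^{j-1}e_j(y)$. Integrating the ratio of these densities against $\varphi$ gives
$$\Pr(\sup|V|<c)=2\sum_{j\ge1}(-1)^{j-1}e^{-j^2\pi^2/(2c^2)}.$$
Since $Ee^{-a^2/(2S^2)}=e^{-a}$ for $a>0$, we obtain $\Pr(\sup|V|<|S|)=2/(e^\pi+1)$. Theorem 1 bounds the limiting coverage by one minus this value, which is $\tanh(\pi/2)$.

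(b) Standardize $Z$. Under $\nu$, the cut point is standard Cauchy and the orientation is an independent random sign. The ratio of the Cauchy density to $\varphi$ is smallest at $\pm1$, where it equals $\sqrt{e/(2\pi)}$. The argument for (10) gives $2\min(W,1-W)\ge\sqrt{e/(2\pi)}\,\Lambda$. Since $\Lambda$ is uniform, Theorem 1 gives the bound. ∎

### Appendix C. Proof of Theorem 4

*Step 1: The scores.* For fixed $j\ge1$, uniformly in $x\ge0$,
$$E(|\varepsilon|-x)_+^j\asymp\Phi(-x)(1+x)^{-j}.$$
These moments and $\Phi(-x)$ have logarithmic derivatives of order $1+x$. Consequently $K\asymp s(1+\theta)^2\asymp s\log(ep/s)$, so $K\to\infty$ and $K\log n=o(m)$. Also $\theta^2\le2\log p$ once $s\ge1$. Put $R=\sqrt s/(1+\theta)$.

For one resample, define
$$\omega^2=\sum N_i^2Y_i^2,\qquad a_i=\frac{N_iY_iT_i}\omega,\qquad g=\sum a_iX_i=(g_0,g_Z),\qquad\hat\theta=\frac{m\lambda}\omega.$$
The multinomial counts satisfy $\max N_i=O_P(\log n)$ and $E\sum N_i^j=O(m)$ for fixed $j$. Their squares are negatively correlated, so $\omega^2=m(1+m/n)EY^2+O_P(\sqrt m)$. Because $\log^2p=o(m)$, it follows that $(1+\theta)(\hat\theta-\theta)=o_P(1)$.

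Condition on all the $(N_i,Y_i,T_i,X_{0i})$. The $n\times p$ noise matrix can be written as
$$\mathbf Z=ag_Z'+(I_n-aa')\tilde{\mathbf Z},\tag{11}$$
where $g_Z$ and $\tilde{\mathbf Z}$ are independent and have independent standard normal entries.

Let $\eta_j=\operatorname{sign}(g_{Zj})(|g_{Zj}|-\hat\theta)_+$ and $u=\eta/\|\eta\|$. Let $J$ contain the coordinates of $X_0$ and those with $|g_{Zj}|>\hat\theta-(1+\theta)^{-1}$. Use Chebyshev's inequality, the moment bounds above, and $E\{|\varepsilon|(|\varepsilon|-x)_+\}=2\Phi(-x)$. With probability tending to one,
$$\|\eta\|\asymp R,\qquad |J|\le Cs,\qquad g_Z'u=\sqrt K\{1+o_P(1)\}.\tag{12}$$

*Step 2: The refit is sparse and has direction close to $u$.* Put $c=2\omega/(m\mu)$, $w_i=N_iY_i/(m\mu)$ and $\beta=c\gamma$. Up to an additive constant and a positive factor, the objective in (4) is
$$L(\gamma)=Q(\gamma)-g'\gamma+\hat\theta\|\gamma\|_1,\qquad 2Q(\gamma)=\sum w_i\chi(X_i'\gamma)^2,$$
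where $\chi(x)=\{8c^{-2}\log\cosh(cx/2)\}^{1/2}$. The inequality $\tanh^2y\le2\log\cosh y$ shows that $\chi$ is 1-Lipschitz. Also $0\le x^2-\chi(x)^2\le c^2x^4/24$.

Let $H=E(YXX')/\mu$. This matrix is block diagonal with noise block $I_p$, and its eigenvalues are bounded above and away from zero. For any fixed $M$, we claim that
$$Q(\gamma)=\gamma'H\gamma/2+o_P(R^2)\tag{13}$$
uniformly over vectors with at most $Ms$ nonzero entries and norm at most $MR$.

To see this, note that $\sum w_i\to1$, $\sum w_iX_{0i}X_{0i}'\to E(YX_0X_0')/\mu$ and $cR\to0$ in probability. Thus (13) holds for the conditional mean of $Q$. As a function of $\mathbf Z$, $\sqrt{2Q(\gamma)}$ is Lipschitz with constant $MR(\max w_i)^{1/2}$. Its conditional variance is therefore $o_P(R^2)$. By Gaussian concentration, a deviation of $\delta R$ from its conditional mean has probability at most $2\exp\{-\delta^2/(2M^2\max w_i)\}$.

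Taking a $\delta R$-net on each support gives $e^{O(K)}$ points for fixed $\delta$. Since $K\max w_i=o_P(1)$, a union bound controls all of them. The same argument, with $\chi(x)$ replaced by $x$ and a $1/2$-net of each unit sphere, gives $\sum w_i(X_i'\gamma)^2\le C\|\gamma\|^2$ on all these supports. Hence $\sqrt{2Q}$ is Lipschitz on each support. Extending from the net and letting $\delta\downarrow0$ proves (13).

The function obtained from $L$ by replacing $Q$ with $\gamma'H\gamma/2$ is strongly convex, with minimizer $(\eta_0,\eta)$. Here $\|\eta_0\|\le C\|g_0\|$, and $\eta_0=0$ if $\hat\theta\ge\|g_0\|_\infty$. The $T_i$ are independent signs, so $g_0=O_P(1)$. It follows that $(1+\theta)\|\eta_0\|=O_P(1)$ and $\|\eta_0\|=o_P(R)$. By (12), (13) and convexity, with probability tending to one $L$ attains its minimum over vectors supported in $J$, and every such minimizer $\hat\gamma$ satisfies
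$$\|\hat\gamma-(0,\eta)\|=o_P(R).\tag{14}$$

We check the remaining optimality conditions by the primal–dual witness method (Wainwright, 2009). Put $r_i=(2w_i/c)\tanh(cX_i'\hat\gamma/2)$. Then
$$\|r\|^2\le2Q(\hat\gamma)\max w_i=O_P(R^2\log n/m).$$
For $j\notin J$, (11) gives $\partial_jQ(\hat\gamma)=g_{Zj}a'r+\tilde{\mathbf Z}_j'(I_n-aa')r$. Given also $g$ and the columns in $J$, the last term is centered normal with variance at most $\|r\|^2$. Therefore
$$\max_{j\notin J}|\partial_jQ(\hat\gamma)|=O_P\left(R\sqrt{\log p\log n/m}\right)=o_P\{(1+\theta)^{-1}\}.$$
With probability tending to one, $|g_{Zj}-\partial_jQ(\hat\gamma)|<\hat\theta$ for all $j\notin J$. Then $\hat\gamma$ is a global minimizer, and strictness forces every global minimizer to vanish outside $J$. So every refit has at most $Cs$ nonzero entries and satisfies (14).

*Step 3: The optimism.* Let $I$ be the set of resampled patients. Put $\xi_i=T_i(Y_i-\mu)$ and $D_i=\operatorname{sign}(X_i'\hat\beta)$. A union over supports shows that half-spaces with at most $Cs$ nonzero coefficients satisfy the covering condition with $v=O(K)$.

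By (14), the rules $\operatorname{sign}(X'\hat\beta)$ and $\operatorname{sign}(Z'u)$ disagree on a set of $P$-measure $o_P(1)$. Apply (6) to $T(Y-\mu)$ times differences of two sparse rules, and let $\delta\downarrow0$. Since $K=o(m)$,
$$\sum_{i\in I}\xi_iD_i=\sum_{i\in I}\xi_i\operatorname{sign}(Z_i'u)+o_P(\sqrt{mK}).$$

By (11), $Z_i'u=\zeta_i+a_i\hat h$. Here $\zeta=\tilde{\mathbf Z}u$ is standard normal and independent of $(I,a,\xi,g)$, while $\hat h=g_Z'u-a'\zeta=\sqrt K\{1+o_P(1)\}$. Applying (5) conditionally to the resulting one-parameter class gives, uniformly in $h\in\mathbb R$,
$$\sum_{i\in I}\xi_i\operatorname{sign}(\zeta_i+a_ih)=\sum_{i\in I}\xi_i\{2\Phi(a_ih)-1\}+O_P(\sqrt m).$$
Now $2\Phi(x)-1=\sqrt{2/\pi}\,x+O(|x|^3)$. Moreover, $\sum|a_i|^3=O_P(m^{-1/2})$ and
$$\sum\xi_ia_i=\omega^{-1}\sum N_iY_i(Y_i-\mu)=\frac{m\sigma^2}\omega\{1+o_P(1)\}.$$
Substituting $h=\hat h$, and using $K\to\infty$ and $K=o(m)$, we obtain
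$$\frac1{\sigma\sqrt n}\sum_{i\in I}\xi_iD_i=\Delta_n\{1+o_P(1)\}.\tag{15}$$

If a subgroup $A$ has arm sizes $n_\pm$ and pooled outcome mean $\bar Y_A$, its difference of arm means is exactly
$$\frac{n_++n_-}{2n_+n_-}\Big\{\sum_{X_i\in A}\xi_i-(\bar Y_A-\mu)\sum_{X_i\in A}T_i\Big\}.\tag{16}$$
For the refitted subgroup and its complement, (5) and (14) give $n_\pm/n\to1/4$ and $\bar Y_A\to\mu$ in probability. Separating $I$ from the other patients gives $\sum_{X_i\in A}T_i=O_P(\sqrt{mK}+\sqrt n)$. The two contrasts from resample $b$ therefore satisfy
$$\frac{\sqrt n}{2\sigma}\tilde d_{b,\pm}=\pm S_n+\Delta_n+V_b+o_P(1+\Delta_n),\qquad V_b=\frac1{\sigma\sqrt n}\sum_{i\notin I_b}\xi_iD_{bi},\tag{17}$$
with $EV_b^2\le1$.

*Step 4: Two refits are asymptotically orthogonal if $m=o(n)$.* Condition on both sets of counts and on all $(Y_i,T_i,X_{0i})$. The paired coordinates of $g_Z^{(1)}$ and $g_Z^{(2)}$ are independent bivariate normal vectors with correlation $\varrho=a^{(1)\prime}a^{(2)}$. Since $E\sum N_i^{(1)}N_i^{(2)}=m^2/n$, we have $\varrho=O_P(m/n)$.

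Soft thresholding is odd, so its Hermite expansion bounds the conditional mean of $\eta^{(1)\prime}\eta^{(2)}$ by $O_P(|\varrho|R^2)$. The fourth-moment bound in Step 1 makes its conditional variance $O_P(R^4/s)$. Hence
$$u^{(1)\prime}u^{(2)}\to0\quad\text{in probability}.\tag{18}$$

*Step 5: Conclusion.* For (a), it suffices to consider subsequences on which $\Delta_n$ diverges or is bounded. If it diverges, (17) and Markov's inequality show that every fixed conditional quantile of the left side is $\Delta_n\{1+o_P(1)\}$, as required.

If $\Delta_n$ is bounded, then $m=o(n)$ because $K\to\infty$. Removing the patients of $I_1\cup I_2$ from $V_1$ and $V_2$ changes each by $O_P(\sqrt{m/n})$. By (14) and (18), the conditional covariance matrix of the remaining sums tends to the identity. Thus $(V_1,V_2)$ converges to a pair of independent standard normal variables.

The $V_b$ are independent and identically distributed given the data. As in Hoeffding (1952), $\Pr(V_1\le x\mid\text{data})$ therefore has mean tending to $\Phi(x)$ and variance tending to zero. Since $S_n$ is a function of the data, (17) gives the endpoint expansions. Asymptotic normality of $S_n$ gives the remaining statements in (a).

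For (b), (14) shows that $P(A_b)\to1/2$ in probability and that $\psi_{A_b}$ differs from $4T(Y-\mu)1(Z'u^{(b)}\ge0)$ by $o_P(1)$ in $L^2(P)$. By (18), $\rho(A_1,A_2)\to1/2$ in probability. Corollary 1 applies.

For (c), the sums in Step 3 carry weights $N_i$. Write each weighted sum as a sum over the layers $\{i:N_i\ge j\}$, $j\ge1$, whose expected sizes are at most $m/j!$. The bounds (5) are summable over layers. Apply (6) to finitely many layers and (5) to the rest. The approximations of Step 3 then give
$$\sum N_i\xi_iD_i=\sqrt{2K/\pi}\;\omega^{-1}\sum N_i^2Y_i(Y_i-\mu)+o_P(\sqrt{mK}).$$
Since $\sum N_i^2Y_i(Y_i-\mu)=m(1+m/n)\sigma^2\{1+o_P(1)\}$, this is positive and of exact order $\sqrt{mK}$. It dominates $\sum N_i\xi_i=O_P(\sqrt m)$. It also dominates the centering term in the weighted form of (16), which is $o_P(\sqrt{mK})$. Both in-bag contrasts are thus positive with probability tending to one. By Markov's inequality, so are their lower conditional quantiles. ∎
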